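# Orthogonal Causal Calibration from Mean-Square Nuisance Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitehouse, Jung, Syrgkanis, Wilder and Wu bound the calibration error of a causal predictor by its calibration error under learned nuisances plus the $L^2$ norm of a product of nuisance errors. If the nuisance learners come only with root-mean-square rates $\varepsilon_j(n)=n^{-a_j}$, this gives the first-order term $\min\{\varepsilon_1,\varepsilon_2\}$. We improve it to $\varepsilon_1\varepsilon_2$, up to the usual sampling error of binning. The method refits the same black-box learners on unions of prediction bins and aggregates the fits. Any calibration algorithm can then be applied to the binned model.

We also determine the cost of this improvement. With $B$ bins and about $(eB/k)^k$ calls to the learners, the nuisance term is $\varepsilon_1\varepsilon_2(B/k)^{\min\{a_1,a_2\}}$. A lower bound shows that this trade-off is optimal up to a logarithmic factor. In particular, $O(B)$ calls give a polynomial gain that ordinary sample splitting cannot match. The method extends to $L^q$ calibration error and to quantiles under treatment, where it needs no strong convexity.

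## 1 Introduction

A model $\theta(X)$ of a treatment effect is calibrated if $\mathbb E[Y(1)-Y(0)\mid\theta(X)]=\theta(X)$. Individual effects are never observed, so calibration is carried out on pseudo-outcomes. These are built from two estimated nuisance functions, the propensity score and the outcome regression. If the two estimates have errors $\Delta_1$ and $\Delta_2$, the pseudo-outcomes have conditional bias of order $\Delta_1\Delta_2$.

For an average effect, this bias is at most of order $\|\Delta_1\|_2\|\Delta_2\|_2$, and two slow regression rates multiply to a fast one. Calibration is more demanding. Suppose a hospital's model predicts a large benefit for a fraction $u$ of patients, and both nuisance estimates are off by a constant on exactly those patients. Each estimate has $L^2$ error about $\sqrt u$, and the average effect is biased by about $u$. The $L^2$ calibration error, however, can be of order $\sqrt u$. The two rates no longer multiply.

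Existing guarantees reflect this. The bounds of van der Laan et al. [2] and Whitehouse et al. [1] contain $\|\Delta_1\Delta_2\|_2$. That norm is second order when the learners have $L^4$ rates, but a learner trained on squared loss need not have them. This paper asks whether mean-square guarantees alone can make causal calibration second order.

### 1.1 Our Contributions

We show that they can, provided the learners are called more than once. Round the initial model to $B$ values, and write $\mathrm{Cal}(\varphi,g)$ for the $L^2$ calibration error of a predictor $\varphi$ under nuisance $g$.

**Informal Theorem 1.** *Suppose two black-box learners have root-mean-square rates $m^{-a_1}$ and $m^{-a_2}$ on subpopulations, where $a_1+a_2<1/2$. For any $1\le k\le B$, at most $(eB/k)^k+B$ calls to each learner produce an estimate $\hat g$ such that, with high probability, every post-processing $\varphi$ of the rounded model satisfies*
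$$
\mathrm{Cal}(\varphi,g_0)\le \mathrm{Cal}(\varphi,\hat g)+O\Big(n^{-a_1-a_2}(B/k)^{a_1\wedge a_2}+\sqrt{B\log B/n}\Big).
$$

The last term is already present in the standard bound for histogram binning with known nuisances. For a concrete comparison, take $a_1=a_2=a\le1/6$ and $B\approx n^{1/3}$, and ignore logarithms.

| Calls to each learner | Calibration error | Cannot be improved by |
|---|---|---|
| One, as in [1] | $n^{-a}$ | sample splitting or cross-fitting with $O(1)$ folds |
| $2B$ (this paper) | $n^{-5a/3}$ | polynomially many adaptive calls |
| $2^B$ (this paper) | $n^{-2a}$ | any number of calls |

The last column concerns procedures that approximately preserve a model which is already correct. When $a=1/5$, the version with $2B$ calls reaches $n^{-1/3}$, while a single fit can be limited to $n^{-1/5}$.

1. Section 3 gives the upper bound for universally orthogonal losses with regression nuisances. It includes $L^q$ calibration error, an extension proposed in [1], and a version for learners whose error is controlled only in expectation.
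2. Section 4 treats losses whose correction depends on the prediction, such as the pinball loss. The guarantee has no strong convexity parameter and depends logarithmically on smoothness. We also prove a do-no-harm property, which [1] observed only experimentally for this loss.
3. Section 5 proves the lower bounds.

### 1.2 Related Work

**Calibration:** Gupta et al. [4] show why distribution-free calibration calls for discretization, and they analyze binning. Recent work treats general losses [3] and distribution-free guarantees for isotonic regression [5]. Those results concern the sampling error of a calibrator. Ours concerns the additional error caused by unknown nuisances.

**Double/debiased Machine Learning:** Products of nuisance errors are standard for scalar targets [8] and for function-valued targets [6, 7]. In the latter case they are usually controlled through stronger norms or moment comparisons. Oprescu et al. [9] fit nuisances locally in covariate space. Kallus et al. [10] fit them at a preliminary value of the target, an idea we use in Section 4.

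Structure-agnostic lower bounds [12, 13, 14] take one pair of nuisance estimates as given. We use the random-sign construction of that literature, going back to Robins et al. [11], and allow adaptive refitting. Hiding a learner's errors on a random set has a precedent in lower bounds for noisy boosting [20]. Gu et al. [15] improve on product rates for scalar targets by optimizing over the nuisance class itself. That is stronger access than we assume.

**Multi-group Learning:** Our aggregation step is the specialists algorithm of Freund et al. [16]. Blum and Lykouris [17] applied sleeping experts to overlapping groups, and Tosh and Hsu [18] gave the batch reduction, including the use of one fitted model per group. Sun et al. [19] study fast rates. We claim no novelty for this step. The new ingredients are the choice of groups, the passage from groupwise mean-square bounds to a product bound, and the matching bound on the number of calls.

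The closest result is that of Whitehouse et al. [1, Theorems 3.3 and 3.5]. It applies to unbinned predictors and to nuisances other than regressions, which ours does not. If the learners already have $L^4$ rates equal to their $L^2$ rates, it needs no improvement. Our theorem removes the need for that property.

## 2 Calibration with Regression Nuisances

Let $Z\sim P$ be an observation containing covariates $X$, and let $\ell(\nu,g;Z)$ be a loss with derivative $\partial\ell$ in $\nu$. The nuisance is $g=(g_1,\dots,g_d)$. Each $g_j$ is a $[0,1]$-valued function of a part $W_j$ of $Z$ that includes $X$. Its true value is
$$g_{0,j}(W_j)=\mathbb E[U_j\mid W_j]$$
for an observed label $U_j\in[0,1]$. We write $\Delta_j=(g_j-g_{0,j})(W_j)$. Norms and calibration errors of fitted functions are always taken over a fresh observation.

**Definition 2.1** (following [1]). For $1\le q\le\infty$, let
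$$\mathrm{Cal}_q(\varphi,g)=\big\|\mathbb E[\partial\ell(\varphi(X),g;Z)\mid\varphi(X)]\big\|_{L^q},\qquad \mathrm{Cal}=\mathrm{Cal}_2 .$$

Fix a partition of the covariate space into cells $V_1,\dots,V_B$, with $B\ge2$. Typically these are the level sets of a rounded initial model. Put $p_b=P(X\in V_b)$, and for $S\subset[B]$ put $V_S=\bigcup_{b\in S}V_b$ and $p(S)=P(X\in V_S)$. The masses are unknown and may be very unequal. Cells of mass zero are ignored.

Let $\Theta_B$ be the set of predictors that are constant on each cell. We identify them with vectors, so that $\|v\|_q^q=\sum_bp_b|v_b|^q$.

**Assumption 1** (Second-order remainder). There are a constant $M$ and a nonempty set $\mathcal P$ of pairs $(i,j)$, with $i=j$ allowed, such that for all $\varphi$ and $g$,
$$\big|\mathbb E[\partial\ell(\varphi(X),g;Z)-\partial\ell(\varphi(X),g_0;Z)\mid X]\big|\le M\sum_{(i,j)\in\mathcal P}\mathbb E\big[|\Delta_i\Delta_j|\mid X\big].$$

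This is a quantitative form of universal orthogonality [6]: the remainder has no linear term, whatever the predictor.

**Example 2.2** (Conditional average treatment effect). Let $Z=(X,A,Y)$ with $Y\in[0,1]$, ignorable binary treatment, and propensity $\pi_0\in[c,1-c]$. The nuisances are $\pi_0=\mathbb E[A\mid X]$ and $\mu_0=\mathbb E[Y\mid A,X]$. Clip $\pi$ to $[c,1-c]$, and set
$$\zeta_\pi=\frac A{\pi(X)}-\frac{1-A}{1-\pi(X)},\qquad \chi(g;Z)=\mu(1,X)-\mu(0,X)+\zeta_\pi\,(Y-\mu(A,X)).$$
The score is $\partial\ell=\nu-\chi$, and
$$\mathbb E[\chi(g;Z)-\chi(g_0;Z)\mid X]=-\mathbb E[(\zeta_\pi-\zeta_{\pi_0})(\mu-\mu_0)(A,X)\mid X].$$
Thus Assumption 1 holds with $\mathcal P=\{(1,2)\}$ and $M=c^{-2}$. Also $|\chi|\le M$.

## 3 Product Rates for Universally Orthogonal Losses

We begin with an elementary refinement of the change-of-nuisance bound in [1]. For predictors in $\Theta_B$, only the cellwise errors
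$$e_j(b)=\mathbb E[\Delta_j^2\mid X\in V_b]^{1/2}\in[0,1]$$
matter. The proof is in Appendix A.

**Proposition 3.1.** *Under Assumption 1, for every $g$, every $\varphi\in\Theta_B$ and every $1\le q\le\infty$,*
$$|\mathrm{Cal}_q(\varphi,g_0)-\mathrm{Cal}_q(\varphi,g)|\le M\sum_{(i,j)\in\mathcal P}\|e_ie_j\|_q .$$

This alone does not give a product rate, because both errors may concentrate on the same few cells. The algorithm below prevents such concentration.

### 3.1 A Refitting Algorithm

Conditioning on $X\in V_S$ does not change any regression function $g_{0,j}$. A learner whose guarantee holds for all covariate distributions can therefore be run on a subpopulation.

**Assumption 2** (Mean-square learners). For each $j$ there is a learner $\mathcal A_j$ with rate $\varepsilon_j(m)=L_jm^{-a_j}$, where $L_j\ge0$ and $0\le a_j\le1/2$, in the following sense. Let $p(S)>0$, $m\ge1$ and $0<\delta\le1/2$. Given $m$ i.i.d. copies of $(W_j,U_j)$ from $P(\cdot\mid X\in V_S)$, the learner returns a $[0,1]$-valued function $f$. With probability at least $1-\delta$,
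$$\mathbb E[(f-g_{0,j})^2(W_j)\mid X\in V_S]\le\varepsilon_j(m)^2+\frac{D\log(1/\delta)}m ,$$
where $D\ge1$ is a constant.

This is the usual form of a fast-rate regression bound. For example, suppose $g_{0,j}$ lies in a class with sup-norm entropy $O(\gamma^{-s})$ at scale $\gamma$. Least squares over a net then satisfies the assumption with $a_j=1/(2+s)$. Theorem 3.4 dispenses with the tail condition.

**Algorithm 1** (Subgroup refitting). *Input:* two independent folds of size $n$ and an integer $1\le k\le B$.

1. Let $N_b$ count the first-fold observations in $V_b$. Let $\mathcal S_k$ consist of the nonempty sets of at most $k$ cells, together with the nonempty sets
$$\Gamma_r=\{b:N_b\le2^r\},\qquad 0\le r\le\lceil\log_2n\rceil .$$
Carry out the remaining steps separately for each nuisance $j$.
2. For each $S\in\mathcal S_k$, run $\mathcal A_j$ on the first-fold observations in $V_S$ to obtain $f_S$. If there are none, take $f_S=1/2$. Give $S$ the initial weight $\omega_S=(2B)^{-|S|}$.
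3. Pass through the second fold. At time $t$, define $\bar f_t$ on each cell $b$ as the average of the functions $\{f_S:b\in S\}$ under the current weights. On seeing $(W_t,U_t)$, multiply the weight of every $S$ with $X_t\in V_S$ by
$$\exp\big\{\tfrac12(\bar f_t(W_t)-U_t)^2-\tfrac12(f_S(W_t)-U_t)^2\big\}.$$
4. *Output:* $\hat g_j=n^{-1}\sum_{t=1}^n\bar f_t$.

The algorithm does not need to know $L_j$, $a_j$ or $D$. The sets $\Gamma_r$ are nested, so it calls each learner at most $\min\{2^B,(eB/k)^k+B\}$ times. For $k=1$ there are at most $2B$ calls, and each observation is used in only $O(\log n)$ of them.

For $0<\delta\le1/2$, put $\lambda=\log(2B/\delta)$ and
$$\mathrm{rate}(n,k)=M\sum_{(i,j)\in\mathcal P}\left[\varepsilon_i(n)\,\varepsilon_j(n)\Big(\frac Bk\Big)^{a_i\wedge a_j}+\sqrt{\frac{DB\lambda}n}\right].$$
Let $\bar a=\max_{(i,j)\in\mathcal P}(a_i+a_j)$. Unless stated otherwise, $C$ denotes a constant depending only on $\bar a$.

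**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold with $\bar a<1/2$. With probability at least $1-5d\delta$, the output of Algorithm 1 satisfies*
$$M\sum_{(i,j)\in\mathcal P}\|e_ie_j\|_2\le C\,\mathrm{rate}(n,k).\tag{1}$$
*Consequently, simultaneously for all $\varphi\in\Theta_B$,*
$$\mathrm{Cal}(\varphi,g_0)\le\mathrm{Cal}(\varphi,\hat g)+C\,\mathrm{rate}(n,k).$$
*If $k=B$, then on the same event, for every finite $q\ge1$ with $q\bar a<1$,*
$$\mathrm{Cal}_q(\varphi,g_0)\le\mathrm{Cal}_q(\varphi,\hat g)+M\sum_{(i,j)\in\mathcal P}\left[\frac{12\,\varepsilon_i(n)\varepsilon_j(n)}{(1-q\bar a)^{1/q}}+\|\sigma\|_q\right],$$
*where $\sigma_b=\min\{1,\sqrt{120D\lambda/(np_b)}\}$.*

The condition $\bar a<1/2$ describes the regime in which the product is slower than $n^{-1/2}$. Faster learners are covered by lowering their exponents.

The proof, in Appendix B, rests on the following idea. When $k=B$, the aggregate competes with a learner trained on any union of cells, including the cells where its own error is largest. On the worst fraction $u$ of the population, its error is therefore about $\varepsilon_j(nu)$ at most. The square of the product is then controlled by
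$$\int_0^1\varepsilon_i(nu)^2\varepsilon_j(nu)^2\,du=\frac{\varepsilon_i(n)^2\varepsilon_j(n)^2}{1-2a_i-2a_j}.$$

Theorem 3.2 is uniform over $\Theta_B$, so any calibrator can be run on the rounded model using $\hat g$ and a third fold. Its own guarantee bounds $\mathrm{Cal}(\varphi,\hat g)$. The simplest choice gives the following.

**Corollary 3.3.** *In addition, suppose $\partial\ell=\nu-\chi(g;Z)$ with $|\chi|\le M$, and let $\theta_0=\mathbb E[\chi(g_0;Z)\mid X]$. Let $\hat\theta$ be the cellwise mean of $\chi(\hat g;Z)$ on a third fold of size $n$, with value zero on empty cells. With probability at least $1-7d\delta$,*
$$\mathrm{Cal}(\hat\theta,g_0)\le C\,\mathrm{rate}(n,k),\qquad \|\hat\theta-\theta_0\|_2^2\le\min_{\varphi\in\Theta_B}\|\varphi-\theta_0\|_2^2+C\,\mathrm{rate}(n,k)^2 .$$

Rounding itself costs little. Round a $[0,1]$-valued model $\theta$ to a uniformly shifted grid of spacing $1/(B-1)$. This produces at most $B$ cells. At each $x$ the rounding error has mean zero and variance at most $1/(3B^2)$. Averaged over the shift, the minimum above is therefore at most $\|\theta-\theta_0\|_2^2+1/(3B^2)$.

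### 3.2 Learners with Guarantees in Expectation

A few repetitions of Algorithm 1 remove the tail condition. Appendix C gives the procedure and the proof.

**Theorem 3.4.** *Suppose Assumption 1 holds. In place of the bound in Assumption 2, suppose only that the mean-square error on $V_S$ has expectation at most $\varepsilon_j(m)^2$. Let all $a_j>0$, let $\bar a<1/2$, and let $n\ge3$. Using $O(\log\log(2n))$ folds of size $n$, with at most $2^B$ calls to each learner per fold, one can compute $\hat g$ such that*
$$\mathbb E\sup_{\varphi\in\Theta_B}|\mathrm{Cal}(\varphi,g_0)-\mathrm{Cal}(\varphi,\hat g)|^2\le C'\sum_{(i,j)\in\mathcal P}\Big[n^{-2(a_i+a_j)}+\frac{B\log(Bn)}n\Big].$$
*The constants depend only on $M$, $d$ and the $L_j,a_j$.*

## 4 Product Rates for Conditionally Orthogonal Losses

For some losses the orthogonal correction depends on the prediction. Theorem 4.5 of [1] handles an $\alpha$-strongly convex, $\beta$-smooth loss at the price of a factor $\beta/\alpha$. It also requires a nuisance estimate at the unknown calibration function. We instead fit the correction at known candidate predictions, for which the labels are observable.

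Let $\tilde\ell$ be the base loss and $\eta_0$ its true nuisance. Write
$$s(\nu,x)=\mathbb E[\partial\tilde\ell(\nu,\eta_0;Z)\mid X=x],\qquad s_b(\nu)=\mathbb E[s(\nu,X)\mid X\in V_b].$$
The quantity to control is $\mathrm{Cal}(\varphi,\eta_0)=\|\mathbb E[s(\varphi(X),X)\mid\varphi(X)]\|_2$.

**Assumption 3.** Each $s_b$ is $\beta$-Lipschitz on $[0,1]$, with $s_b(0)\le0\le s_b(1)$. There is a corrected loss with $|\partial\ell|\le M$. For every $[0,1]$-valued $\varphi\in\Theta_B$ there are labels $U_j^\varphi\in[0,1]$, computable from $Z$ and $\varphi$, whose regression functions $g_j^\varphi$ have two properties.

1. For every $g$, with $\Delta_j=(g_j-g_j^\varphi)(W_j)$,
$$\big|\mathbb E[\partial\ell(\varphi(X),g;Z)\mid X]-s(\varphi(X),X)\big|\le M\sum_{(i,j)\in\mathcal P}\mathbb E\big[|\Delta_i\Delta_j|\mid X\big].$$
2. Assumption 2 holds for these labels, with constants independent of $\varphi$.

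This asks for a correction at each candidate, so it is not a formal consequence of conditional orthogonality as defined in [1]. It does cover the motivating example there.

**Example 4.1** (Quantile under treatment). In the setting of Example 2.2, the corrected pinball loss at level $Q$ has score
$$\partial\ell(\nu,(\pi,f);Z)=f(1,X)-Q+\frac A{\pi(X)}\big(\mathbf 1\{Y\le\nu\}-f(A,X)\big).$$
Here $s(\nu,x)=P(Y(1)\le\nu\mid X=x)-Q$. Take $U_1^\varphi=A$ and $U_2^\varphi=\mathbf 1\{Y\le\varphi(X)\}$. The remainder equals $-\mathbb E[(A/\pi-A/\pi_0)\Delta_2\mid X]$, so $M=c^{-2}$ suffices. The conditions on $s_b$ hold if $Y(1)$ has a conditional density on $[0,1]$ bounded above by $\beta$. The density may vanish.

**Algorithm 2** (Bisection with refitting). Give each cell the interval $[0,1]$. Repeat the following steps $R=\lceil\log_2(2+\beta n)\rceil$ times, using three fresh folds of size $n$ each time.

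1. Let $\varphi$ be the vector of interval midpoints.
2. Run Algorithm 1 with labels $U_j^\varphi$ on the first two folds.
3. On the third fold, average $\partial\ell(\varphi(X),\hat g;Z)$ within each cell, using zero for an empty cell. Keep the left half of that cell's interval if the average is nonnegative, and the right half otherwise.

*Output:* the vector $\hat\theta$ of right endpoints.

**Theorem 4.2.** *Under Assumption 3 with $\bar a<1/2$, with probability at least $1-7dR\delta$,*
$$\mathrm{Cal}(\hat\theta,\eta_0)\le\mathcal E:=C\sqrt R\;\mathrm{rate}(n,k)+1/n .$$
*Suppose also that each cellwise risk $\nu\mapsto\mathbb E[\tilde\ell(\nu,\eta_0;Z)\mid X\in V_b]$ is convex with derivative $s_b$. Then, on the same event, the risk of $\hat\theta$ exceeds that of any $[0,1]$-valued predictor in $\Theta_B$ by at most $\mathcal E$.*

The proof is in Appendix B.3.

## 5 Lower Bounds for Black-Box Calibration

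We return to Example 2.2, with binary outcomes and $c=1/4$. An *instance* consists of a distribution, an initial model $\theta$ with values in $[0,1]$, and two learners. It is *admissible* if the learners satisfy Assumption 2 for every partition, with $\varepsilon_j(m)=m^{-a_j}$ and $D=8$.

A *$T$-call procedure* sees $\theta$, the law of $X$, and $n$ observations. Up to $T$ times, it selects a nonempty subset of the observations and receives both nuisance fits on that subset. It then outputs any function $\hat\theta$ of $X$. Its choices may depend on the data, earlier answers and internal randomness. It is *oblivious* if the selected index sets depend only on internal randomness, as in sample splitting and cross-fitting.

A constant predictor is comparatively easy to calibrate, so some accuracy requirement is needed. We use a weak one. A procedure is *$h$-harmless* if $\|\hat\theta-\theta\|_2^2\le h$ with probability at least $0.9$ whenever $\theta=\theta_0$ and the learners always return the true nuisances.

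**Theorem 5.1.** *Let $a_1,a_2\in[0,1/2]$ and $T\ge1$. There is an absolute constant $c_0>0$ such that, in each case below, some admissible instance makes the stated inequality hold with probability at least $1/3$.*

*(a) For an oblivious, $h$-harmless $T$-call procedure with $0<h\le1/32$,*
$$\mathrm{Cal}(\hat\theta,g_0)\ge\frac{c_0}T\min\Big\{n^{-a_1},\,n^{-a_2},\,\frac{n^{-a_1-a_2}}{\sqrt h}\Big\}.$$

*(b) For any $(40B)^{-2}$-harmless $T$-call procedure, where $B\ge2$ and $n\ge B\log(100B)$,*
$$\mathrm{Cal}(\hat\theta,g_0)\ge c_0\,n^{-a_1-a_2}\Big(\frac B{\min\{B,\,100+\log T\}}\Big)^{a_1\wedge a_2}.$$

We prove this in Appendix D. Part (a) applies to Algorithms 1 and 2 of [1], with any calibrator that makes them harmless. Thus no sharper analysis of those algorithms could give Theorem 3.2.

To compare (b) with the upper bound, assume $a_1+a_2<1/2$ and $n\ge CB^3\log B$. Apply Corollary 3.3 with $40B$ cells of equal width, folds of size $\lfloor n/3\rfloor$ and a small constant $\delta$.

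* Exact learners have $L_j=0$. When $\theta=\theta_0$, the squared error is then at most $(80B)^{-2}+O(B\log B/n)\le(40B)^{-2}$. So the procedure is harmless.
* For any budget $T\ge80B$, one can choose $k\gtrsim\min\{B,100+\log T\}/\log B$. The nuisance term then matches (b) within a factor $O((\log B)^{a_1\wedge a_2})$.
* With $2^{40B}$ calls it matches within a constant. If $a_1,a_2>0$, part (b) shows that $e^{\Omega(B)}$ calls are necessary for error $O(n^{-a_1-a_2})$.

These statements concern the nuisance term. We do not prove a lower bound for the sampling term.

## 6 Conclusion

Mean-square nuisance rates suffice for second-order causal calibration once the learners are refitted on subpopulations. A number of fits linear in the number of bins already improves the exponent, and it is nearly optimal among procedures that make polynomially many calls. The full product rate is attainable, at an exponential cost that black-box access cannot avoid.

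It remains open whether that cost can be avoided for natural learners whose internals are available. Another open direction is to treat nuisances that are not regressions of observable labels, such as the density score used for causal derivatives.

## A Proof of the Error Decomposition

**Proof of Proposition 3.1.** Define
$$\mathrm{bias}_b=\mathbb E[\partial\ell(\varphi(X),g;Z)-\partial\ell(\varphi(X),g_0;Z)\mid X\in V_b].$$
Assumption 1 and Cauchy–Schwarz within the cell give
$$|\mathrm{bias}_b|\le M\sum_{(i,j)\in\mathcal P}e_i(b)e_j(b).\tag{2}$$
Since $\varphi$ is a function of the cell, the two conditional scores in Definition 2.1 differ by $\mathbb E[\mathrm{bias}\mid\varphi(X)]$. The claim follows from the triangle inequality and the fact that conditional expectation contracts $L^q$. ∎

## B Convergence Proofs for the Algorithms

We use three Chernoff bounds. If $N$ is a sum of independent $[0,1]$-valued variables and $t\ge0$, then
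$$\mathbb P(N\ge2\mathbb EN+t)\le e^{-t},\qquad \mathbb P(N\le\tfrac12\mathbb EN-t)\le e^{-t},\qquad \mathbb P(N\le\tfrac12\mathbb EN)\le e^{-\mathbb EN/8}.\tag{3}$$
The first two follow from $\mathbb Ee^{\pm N}\le\exp\{(e^{\pm1}-1)\mathbb EN\}$. The third is the usual multiplicative bound.

### B.1 Accuracy on Unions of Cells

Fix one nuisance, drop its index, and call its true value $f_0$. Write $\|f\|_S^2=\mathbb E[f(W)^2\mathbf 1\{X\in V_S\}]$.

A *specialist* is a triple $(S,f,\omega)$, where $f$ is $[0,1]$-valued and $\omega>0$ is an initial weight. Steps 3 and 4 of Algorithm 1 make sense for any finite family of specialists whose sets cover $[B]$. The next lemma is a squared-loss version of the reduction in [16, 18].

**Lemma B.1.** *Fix such a family with total weight at most one, and let $\hat f$ be the aggregate. With probability at least $1-2\delta$, every specialist satisfies*
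$$\|\hat f-f_0\|_S^2\le3\|f-f_0\|_S^2+\frac{36}n\log\frac1{\delta\omega}.$$

**Proof.** For $y\in[0,1]$, the map $v\mapsto e^{-(v-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, an update never increases the total weight. Every final weight is therefore at most one, which means
$$\sum_t\mathbf 1\{X_t\in V_S\}\big[(\bar f_t(W_t)-U_t)^2-(f(W_t)-U_t)^2\big]\le2\log(1/\omega).\tag{4}$$

For a $[0,1]$-valued function $h_t$ determined before time $t$, put
$$\xi_t=\mathbf 1\{X_t\in V_S\}\big[(h_t(W_t)-U_t)^2-(f_0(W_t)-U_t)^2\big],\qquad v_t=\|h_t-f_0\|_S^2 .$$
Then $|\xi_t|\le1$. Given the past, $\xi_t$ has mean $v_t$ and second moment at most $4v_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\pm\xi_t/8}$ is at most $e^{\pm v_t/8+v_t/16}$.

Let $x=\log(1/(\delta\omega))$. By iterated conditioning and Markov's inequality, each of the inequalities
$$\sum_tv_t\le2\sum_t\xi_t+16x,\qquad \sum_t\xi_t\le\tfrac32\sum_tv_t+8x$$
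fails with probability at most $\delta\omega$. Apply the first to $h_t=\bar f_t$ and the second to $h_t=f$, and connect them through (4). This gives
$$\sum_t\|\bar f_t-f_0\|_S^2\le3n\|f-f_0\|_S^2+36x .$$
Convexity of the squared norm and a union bound finish the proof. ∎

**Lemma B.2.** *Let $\tau=60D\lambda/n$. Under Assumption 2, with probability at least $1-4\delta$, every $S\in\mathcal S_k$ with $p(S)>0$ satisfies*
$$\sum_{b\in S}p_be(b)^2\le6\,\varepsilon(n)^2p(S)^{1-2a}+|S|\tau .\tag{5}$$

**Proof.** The family $\mathcal S_k$ depends on the first fold. We therefore define $f_S$ for every nonempty $S$, whether or not the algorithm computes it. Note that
$$\sum_{S\ne\emptyset}\omega_S=\Big(1+\frac1{2B}\Big)^B-1\le\sqrt e-1<\frac34,\qquad x_S:=\log\frac1{\delta\omega_S}\le|S|\lambda .$$

If $np(S)<8x_S$, then $\|f_S-f_0\|_S^2\le p(S)\le8x_S/n$. Otherwise, by (3), at least $np(S)/2$ observations fall in $V_S$, except with probability $\delta\omega_S$. Given their indices, they are i.i.d. from $P(\cdot\mid X\in V_S)$. Assumption 2 then gives
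$$\|f_S-f_0\|_S^2\le p(S)\,\varepsilon(np(S)/2)^2+2Dx_S/n,$$
except with a further probability $\delta\omega_S$. Hence, with probability at least $1-2\delta$, all $S$ satisfy
$$\|f_S-f_0\|_S^2\le2\,\varepsilon(n)^2p(S)^{1-2a}+8D|S|\lambda/n .$$
Condition on the first fold and the fits, and apply Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

By Lemma B.2 and (3), there is an event of probability at least $1-(4d+1)\delta$ on which (5) holds for every nuisance and
$$np_b/2-\lambda\le N_b\le2np_b+\lambda\quad\text{for all }b.\tag{6}$$
The rest of the argument is deterministic on this event.

Fix a pair in $\mathcal P$ and call its indices 1 and 2, ordered so that $a_2\le a_1$. The two may refer to the same nuisance. Write $\varepsilon_j=\varepsilon_j(n)$, $\rho=\varepsilon_1\varepsilon_2$ and $a=a_1+a_2$.

**Step 1: Cells with small error.** Let
$$\mathcal H=\{b:p_be_j(b)^2>2\tau\text{ for both }j=1,2\}.$$
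Since $e_j\le1$, every cell outside $\mathcal H$ has $e_1(b)e_2(b)\le\min\{1,\sqrt{2\tau/p_b}\}=\sigma_b$. Also $\|\sigma\|_2^2\le2B\tau$.

If $S\subset\mathcal H$ and $1\le|S|\le k$, then $|S|\tau$ is at most half the left side of (5). Therefore
$$\sum_{b\in S}p_be_j(b)^2\le12\,\varepsilon_j^2\,p(S)^{1-2a_j},\qquad j=1,2.\tag{7}$$

**Step 2: Sets of at most $k$ cells.** Let $H\subset\mathcal H$ with $|H|\le k$. List its cells as $b_1,b_2,\dots$ in decreasing order of $e_1e_2$, and let $u_r$ be the mass of the first $r$. By Cauchy–Schwarz and (7),
$$u_r\,(e_1e_2)(b_r)\le\sum_{l\le r}p_{b_l}(e_1e_2)(b_l)\le12\rho\,u_r^{1-a}.$$
For $qa<1$, it follows that
$$\sum_{b\in H}p_b(e_1e_2)(b)^q\le(12\rho)^q\int_0^{p(H)}u^{-qa}\,du=\frac{(12\rho)^q\,p(H)^{1-qa}}{1-qa}.\tag{8}$$
If $k=B$, take $H=\mathcal H$. Step 1 and Proposition 3.1 then prove the $L^q$ statement. It remains to prove (1) for general $k$.

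**Step 3: Cells of small mass.** Define the *level* of $b$ as the least integer $i\ge0$ with $p_b>2^{-i}/B$. Cells of level at least $i$ have total mass at most $2^{1-i}$. We claim that
$$E_i:=\sum_{b:\ \mathrm{level}(b)\ge i}p_be_1(b)^2\le168\,\varepsilon_1^2\,2^{-i(1-2a_1)}+B\tau .\tag{9}$$

For $i=0$, apply (5) to $\Gamma_{\lceil\log_2n\rceil}=[B]$. For $i\ge1$, the cells in question are those with $p_b\le u:=2^{1-i}/B$. If there are none, or if $nu<\lambda$, then $E_i\le B\tau$.

Otherwise choose an integer $r\ge0$ with $3nu\le2^r<6nu$. By (6), the set $\{b:N_b\le2^r\}$ contains all these cells, and each of its members has $p_b\le14u$. Its mass is thus at most $28\cdot2^{-i}$. It belongs to $\mathcal S_k$, since it equals $[B]$ when $r>\lceil\log_2n\rceil$. Applying (5) to it proves (9).

**Step 4: Summing over levels.** Among the cells of $\mathcal H$ at level $i$, let $H_i$ consist of the $k$ with the largest $e_2$, or all of them if there are fewer. By (8),
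$$\sum_i\sum_{b\in H_i}p_b(e_1e_2)(b)^2\le\frac{144\rho^2}{1-2a}\sum_{i\ge0}2^{(1-i)(1-2a)}\le C\rho^2 .$$

If a level-$i$ cell $b\in\mathcal H$ is left out of $H_i$, then $|H_i|=k$, and so $p(H_i)\ge k2^{-i}/B$. By (7),
$$e_2(b)^2\le\min_{H_i}e_2^2\le z_i:=\min\big\{1,\ 12\,\varepsilon_2^2\,(2^iB/k)^{2a_2}\big\}.$$
The sequence $z_i$ is nondecreasing and at most one. Put $z_{-1}=0$. By summation by parts and (9), the cells left out contribute at most
$$\begin{aligned}
\sum_bp_be_1(b)^2z_{\mathrm{level}(b)}&=\sum_{i\ge0}(z_i-z_{i-1})E_i\\
&\le C\rho^2(B/k)^{2a_2}\sum_{i\ge0}2^{-i(1-2a)}+B\tau .
\end{aligned}$$
Adding the cells outside $\mathcal H$, we obtain
$$\|e_1e_2\|_2^2\le C\rho^2(B/k)^{2a_2}+3B\tau .$$
Take square roots and sum over pairs to get (1). This part used only Assumption 2. Proposition 3.1 now gives the calibration bound. ∎

### B.3 Cell Means and Bisection

**Lemma B.3.** *Let $|\psi(Z)|\le M$. Let $\hat\psi_b$ be its average in cell $b$ over a fresh fold of size $n$, with value zero if the cell is empty. Let $\psi_b=\mathbb E[\psi\mid X\in V_b]$. With probability at least $1-2\delta$,*
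$$\sum_bp_b(\hat\psi_b-\psi_b)^2\le16M^2B\lambda/n .$$

**Proof.** It suffices to show $|\hat\psi_b-\psi_b|\le4M\sqrt{\lambda/(np_b)}$ for all $b$. This is trivial when $np_b<4\lambda$. Otherwise, by (3), the cell receives $m\ge np_b/4$ observations, except with probability $e^{-\lambda}$. Given $m$, Hoeffding's inequality bounds the error by $M\sqrt{2\lambda/m}$, except with probability $2e^{-\lambda}$. The total failure probability is at most $3Be^{-\lambda}\le2\delta$. ∎

**Proof of Corollary 3.3.** Let $\gamma_b=\mathbb E[\theta_0(X)\mid X\in V_b]$. Inequalities (1) and (2), with Lemma B.3, give $\|\hat\theta-\gamma\|_2\le C\,\mathrm{rate}(n,k)$. The first claim follows from
$$\mathrm{Cal}(\hat\theta,g_0)=\|\mathbb E[\hat\theta-\gamma\mid\hat\theta]\|_2\le\|\hat\theta-\gamma\|_2 .$$
The second is the Pythagorean identity, because $\gamma$ is the projection of $\theta_0$ onto $\Theta_B$. ∎

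**Proof of Theorem 4.2.** Condition on the rounds before round $t$. This fixes the midpoint vector $\varphi_t$ and the labels. Let $\hat s_{t,b}$ be the average computed in cell $b$. Assumption 3 gives the analogue of (2), with $s_b(\varphi_t(b))$ as the target. By (1) and Lemma B.3, with probability at least $1-7d\delta$,
$$\sum_bp_b\big(\hat s_{t,b}-s_b(\varphi_t(b))\big)^2\le C\,\mathrm{rate}(n,k)^2 .$$
Work on the event that this holds in all $R$ rounds. Then $\mathrm{err}_b=\max_t|\hat s_{t,b}-s_b(\varphi_t(b))|$ satisfies $\|\mathrm{err}\|_2\le C\sqrt R\,\mathrm{rate}(n,k)$.

The interval $[l,r]$ of cell $b$ always satisfies $s_b(l)\le\mathrm{err}_b$ and $s_b(r)\ge-\mathrm{err}_b$. This is true initially, and each update preserves it. The final length is $2^{-R}$, so
$$|s_b(\hat\theta_b)|\le\mathrm{err}_b+\beta2^{-R}\le\mathrm{err}_b+1/n .$$
The vector $(s_b(\hat\theta_b))_b$ therefore has norm at most $\mathcal E$. Conditioning on $\hat\theta$ can only reduce this norm.

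Finally, by convexity, the excess risk over $\varphi$ is at most
$$\sum_bp_bs_b(\hat\theta_b)(\hat\theta_b-\varphi_b)\le\sum_bp_b|s_b(\hat\theta_b)|\le\mathcal E .\qquad∎$$

## C Refitting with Guarantees in Expectation

Fix one nuisance and start from $\hat f_0=1/2$. In round $t$, run Algorithm 1 with $k=B$ on two fresh folds, adding the $B$ specialists $(\{b\},\hat f_{t-1},1/(4B))$. The total weight remains below one. Call the output $\hat f_t$ and its cellwise errors $e_t$. The analysis weights each cell by a power of its previous error, as in iteratively reweighted least squares.

**Lemma C.1.** *Let $r>2$ with $ra<1$, and in this appendix let $\tau=36\log(4Bn)/n$. After $R\ge(r/2)\log\log(2n)$ rounds,*
$$\mathbb E\|e_R\|_r^r\le C_{r,a}\big(\varepsilon(n)^r+B\tau\big).$$

**Proof.** Constants here depend on $r$ and $a$. Condition on the rounds before $t$. For fixed $S$, Chebyshev's inequality shows that fewer than $np(S)/2$ training points fall in $V_S$ with probability at most $4/(np(S))$. Hence
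$$\mathbb E\|f_S-f_0\|_S^2\le2\,\varepsilon(n)^2p(S)^{1-2a}+4/n .\tag{10}$$
The weights and sets
$$w_b=\min\{1,\,3e_{t-1}(b)^2+\tau/p_b\}^{(r-2)/2},\qquad S(v)=\{b:w_b>v\}$$
are fixed under this conditioning.

Apply Lemma B.1 with $\delta=1/n$. On its event, the added specialists give $e_t(b)^{r-2}\le w_b$. The original specialists then give
$$\|e_t\|_r^r\le\sum_bp_bw_be_t(b)^2=\int_0^1\|\hat f_t-f_0\|_{S(v)}^2\,dv\le3\int_0^1\|f_{S(v)}-f_0\|_{S(v)}^2\,dv+B\tau ,$$
where empty sets contribute zero. Off that event, $\|e_t\|_r^r\le1$. By (10),
$$\mathbb E\big[\|e_t\|_r^r\mid\text{past}\big]\le6\,\varepsilon(n)^2\int_0^1p(S(v))^{1-2a}\,dv+2B\tau .$$

Put $r'=r/(r-2)$. Markov's inequality gives $p(S(v))\le\min\{1,(\|w\|_{r'}/v)^{r'}\}$. The condition $ra<1$ says that $r'(1-2a)>1$, so the integral is at most $C\|w\|_{r'}$. Moreover,
$$\|w\|_{r'}^{r'}=\sum_bp_b\min\{1,3e_{t-1}(b)^2+\tau/p_b\}^{r/2}\le C\big(\|e_{t-1}\|_r^r+B\tau\big).$$

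Let $y_t=\mathbb E\|e_t\|_r^r+B\tau$ and $y_*=\varepsilon(n)^r+B\tau$. Jensen's inequality and $B\tau\le\min\{y_*,y_{t-1}\}$ yield
$$y_t\le C\,y_*^{2/r}y_{t-1}^{1-2/r},$$
where we may take $C\ge1$. Since $y_0/y_*\le2n$, iteration gives
$$\log(y_R/y_*)\le\tfrac r2\log C+(1-2/r)^R\log(2n)\le\tfrac r2\log C+1 .\qquad∎$$

**Proof of Theorem 3.4.** For a pair $(i,j)$, set $r_i=2(a_i+a_j)/a_i$ and $r_j=2(a_i+a_j)/a_j$. Both satisfy the conditions of Lemma C.1, and $1/r_i+1/r_j=1/2$. Run enough rounds for all these exponents, and let $e_i,e_j$ be the final errors of the two nuisances. Hölder's inequality gives
$$\mathbb E\|e_ie_j\|_2^2\le\big(\mathbb E\|e_i\|_{r_i}^{r_i}\big)^{2/r_i}\big(\mathbb E\|e_j\|_{r_j}^{r_j}\big)^{2/r_j}\le C'\big(n^{-2(a_i+a_j)}+B\tau\big).$$
Now apply Proposition 3.1. ∎

## D Lower Bound Proofs

### D.1 A Common Construction

Let $X=(G,X')$, where $G\in[B]$ and $X'$ is independent of $G$ and uniform on $[K]$. We will let $K\to\infty$ with everything else fixed. The initial model is
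$$\theta(X)=t_G,\qquad t_b=\frac14+\frac{b-1}{2(B-1)} .$$
Throughout, $Y(0)=0$ and $Y(1)$ is binary.

Under the *null*, $\pi_0=1/2$ and $\mu_0(1,X)=t_G$, so $\theta=\theta_0$. The *null run* is the procedure run on null data, with every call answered by the null nuisances. Call its output $\hat\theta^0$. Let $J(x)$ be the index of the $t_b$ nearest to $\hat\theta^0(x)$, with ties broken by a fixed rule.

**Lemma D.1.** *Fix $\kappa_1,\kappa_2\in(0,1/4]$ and $u\in(0,1]$. Let $S\subset[B]$ be random and independent of the null run. Suppose that, for every $K$, the following two conditions hold together with probability at least $3/4$.*

1. *For every call in the null run, if it uses $m$ observations of which $N$ have $G\in S$, then $\kappa_j^2N/m\le m^{-2a_j}/2$ for $j=1,2$.*
2. *$P_X(G=J\in S)\ge u/4$ and $P_X(J\in S)\le2u$.*

*Then on some admissible instance, $\mathrm{Cal}(\hat\theta,g_0)\ge\kappa_1\kappa_2\sqrt u/12$ with probability at least $1/3$.*

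**Proof.** *The distributions.* Draw independent uniform signs $\varsigma$ and $(\xi_x)_x$. Keep the null law where $G\notin S$. Where $G\in S$, set
$$\pi_0(x)=\frac{1+\kappa_1\xi_x}2,\qquad\mu_0(1,x)=t_G+\frac{\varsigma\kappa_2\xi_x}{2(1+\kappa_1\xi_x)} .$$
These are valid probabilities and satisfy the overlap condition. Nuisance $j$ differs from its null value by at most $\kappa_j$.

Both $\pi_0(x)$ and $\pi_0(x)\mu_0(1,x)$ equal their null values plus a multiple of $\xi_x$. Averaging over $\xi_x$ therefore recovers the null law of $(A,Y)$ given $x$. In contrast, for $G\in S$,
$$\mathbb E_{\xi}\,\theta_0(x)=t_G-\frac{\varsigma\kappa_1\kappa_2}{2(1-\kappa_1^2)} .\tag{11}$$

*The learners.* On $m$ observations, $N$ of which have $G\in S$, learner $j$ returns the null nuisance if $\kappa_j^2N/m\le m^{-2a_j}/2$. Otherwise it returns the true nuisance.

To check admissibility, take any subpopulation and let $v$ be its probability of $G\in S$. The null nuisance has mean-square error at most $\kappa_j^2v$ there. If $\kappa_j^2v\le m^{-2a_j}+8\log(1/\delta)/m$, either answer meets Assumption 2. If not, the null answer requires $N<mv/2$. By (3), this has probability at most $e^{-mv/8}\le\delta$.

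*The coupling.* The sampled covariates are distinct with probability at least $1-n^2/K$. When they are, averaging over the signs shows that the treatments and outcomes have their null conditional law, whatever $S$ and $\varsigma$ are.

Use the actual sample as the null sample in this case. Otherwise, redraw its treatments and outcomes from the null. Use the same internal randomness in both runs. The null run is then independent of $(S,\varsigma)$. Given the null run and $(S,\varsigma)$, the signs at unsampled points remain independent and uniform. If the covariates are distinct and condition 1 holds, induction over the calls shows that $\hat\theta=\hat\theta^0$.

*The calibration error.* The set $F=\{J\in S\}$ is a union of level sets of $\hat\theta^0$. By Cauchy–Schwarz,
$$\mathrm{Cal}(\hat\theta^0,g_0)\sqrt{P_X(F)}\ge\big|\mathbb E_X[(\hat\theta^0-\theta_0)\mathbf 1_F]\big| .$$
By (11), the expectation on the right equals
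$$\mathbb E_X[(\hat\theta^0-\theta)\mathbf 1_F]+\frac{\varsigma\kappa_1\kappa_2}{2(1-\kappa_1^2)}P_X(G\in S,\,J\in S)+o_{\mathbb P}(1).$$
Indeed, every covariate value has mass at most $1/K$. The sampled points contribute at most $n/K$ to the remainder. The rest has conditional mean zero and variance at most $1/K$.

Conditions 1 and 2, the first term, and the coefficient of $\varsigma$ are all determined by $S$ and the null run. Given these, $\varsigma$ is uniform. Under condition 2, at least one of its two values makes the first two terms sum to at least $\kappa_1\kappa_2u/8$ in absolute value.

Since $P_X(F)\le2u$ and $8\sqrt2<12$, the claimed bound holds with probability at least $3/8-o(1)$. For large $K$ this exceeds $1/3$. Averaging over $(S,\varsigma,\xi)$ yields a fixed admissible instance with the same property. ∎

### D.2 Proof of Theorem 5.1

Write $\rho=n^{-a_1-a_2}$.

**Part (a).** Take $B=2$ and $S=\{2\}$, and set
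$$P(G=2)=u:=\max\{32h,\,n^{-2a_1},\,n^{-2a_2}\},\qquad\kappa_j=\frac{n^{-a_j}}{\sqrt{20Tu}}\le\frac14 .$$
Since $m\le n$, a call can violate condition 1 only if $N/m>10Tu$. For an oblivious call, $\mathbb E[N/m]=u$. Markov's inequality and a union bound show that condition 1 holds with probability at least $0.9$.

Where $J\ne G$, we have $|\hat\theta^0-\theta|\ge1/4$. By harmlessness, $P_X(J\ne G)\le16h\le u/2$ with probability at least $0.9$. This implies condition 2. Lemma D.1 gives the lower bound $\rho/(240T\sqrt u)$, which proves (a).

**Part (b).** Let $G$ be uniform on $[B]$, and put
$$k=\min\{B,100+\log T\},\qquad u=(k/B)^{2(a_1\wedge a_2)},\qquad\kappa_j=\frac{n^{-a_j}}{4\sqrt u},\qquad m_0=\frac{nk}B .$$
Then $m_0\ge1$, $uB\ge k$ and $\kappa_j\le m_0^{-a_j}/4\le1/4$. Include each $b$ in $S$ independently with probability $u$.

*Condition 1.* By (3) and $n\ge B\log(100B)$, every value of $G$ occurs at most $3n/B$ times, with probability at least $0.99$. Condition on a null run with this property.

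For any one call, $N$ is now a sum over $b$ of independent variables in $[0,3n/B]$, and its mean is $um$. If $k<B$, then (3) shows that all calls satisfy
$$N\le2um+3m_0,$$
except with probability $Te^{-k}=e^{-100}$. If $k=B$, then $u=1$ and the inequality is trivial.

For $m\le m_0$, we have $\kappa_j^2N/m\le\kappa_j^2\le m^{-2a_j}/16$. For $m_0<m\le n$, using $2a_j\le1$,
$$\frac{\kappa_j^2N}m\le\frac{2n^{-2a_j}}{16}+\frac{3m_0^{1-2a_j}}{16m}\le\frac5{16}m^{-2a_j}.$$
Condition 1 follows.

*Condition 2.* Where $J\ne G$, we have $|\hat\theta^0-\theta|\ge1/(4B)$. By harmlessness, $P_X(J\ne G)\le0.01$ with probability at least $0.9$. Given such a null run, each of
$$P_X(G\in S,\,J\ne G)\qquad\text{and}\qquad P_X(J\in S,\,J\ne G)$$
has mean at most $0.01u$ over $S$. Each is therefore at most $u/4$ with probability at least $0.96$.

Also, $|S|/B\in[u/2,3u/2]$ with probability at least $0.96$. This is certain if $k=B$. Otherwise it follows from Chebyshev's inequality and $uB\ge100$. Together these three events imply condition 2.

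The total failure probability is at most $0.01+e^{-100}+0.1+0.12<1/4$. Lemma D.1 gives the lower bound
$$\frac{\rho}{192\sqrt u}=\frac{\rho}{192}\Big(\frac Bk\Big)^{a_1\wedge a_2},$$
which proves (b). ∎
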